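# Order-preserving Log-determinant Computation Needs Linearly Many Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-determinant is increasing and concave on positive definite matrices. For a $d\times d$ matrix with spectrum in $[1,\kappa]$, stochastic Chebyshev expansions approximate it within $\varepsilon d$ from a number of matrix-vector products independent of $d$. We ask whether such an estimate can itself be an increasing function of the matrix once the random seed is fixed. We prove that this requirement raises the cost of vanishing error per dimension to $\Theta(\alpha_\kappa d)$ products, where $\alpha_\kappa=\big(\frac{\kappa-1}{\kappa+1}\big)^2$ and the constants are absolute. With $o(\alpha_\kappa d)$ products, the optimal error is that of a degree-one polynomial with a single probe. The lower bound covers arbitrary adaptive algorithms, including discontinuous ones. The upper bound comes from an explicit estimator that is both increasing and concave. We also show that bounded estimators that are concave on the positive definite cone and use $o(d)$ products are limited to the accuracy of degree two.

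## 1 Introduction

Applications of the log-determinant often rely on its shape. It is *monotone*: $A\preceq B$ implies $\log\det A\le\log\det B$. Hence a measurement never increases the entropy of a Gaussian model, and a new edge never reduces the number of spanning trees. It is also *concave*, which makes maximum likelihood estimation of a precision matrix a convex problem.

For large matrices, Han, Malioutov and Shin [1] replace $\log\det A$ by an average of terms $v^\top p(A)v$, where $v$ is a random sign vector and $p$ is a Chebyshev approximation of the logarithm. They use the estimate to compare matrices, for example when maximizing the likelihood of a Markov random field. For such comparisons one would like to draw the random vectors once and obtain a surrogate with the shape of the true function. The ideal quantity $v^\top\log(A)v$ is monotone and concave, but $v^\top p(A)v$ is in general neither. Can a different algorithm keep both the speed and the shape?

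**Contribution.** Let $e_n(\kappa)$ be the best uniform error in approximating $\log x$ on $[1,\kappa]$ by a polynomial of degree $n$. We prove that a monotone estimator with $k$ products and error $\varepsilon d$ satisfies
$$\varepsilon\ \ge\ \Big(1-C\sqrt{k/(\alpha_\kappa d)}\Big)\,e_1(\kappa),\qquad \alpha_\kappa=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,$$
with $C$ absolute. One product already attains $e_1(\kappa)+o(1)$. In the other direction, for every $\alpha\in(\alpha_\kappa,1)$ we give a monotone and concave estimator with $\lceil\alpha d\rceil$ products and error $o(d)$.

The lower bound follows from a theorem that does not involve the logarithm. To a monotone algorithm with $o(d)$ products, a randomly rotated matrix looks like the multiple of the identity with the same trace. We use the same theorem to identify $e_2(\kappa)$ as the limiting accuracy of concave estimators, under the hypotheses of Section 3.3.

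**Related work.** Alternatives to [1] include Lanczos quadrature [2] and variance-reduced trace estimation [3]. Lower bounds for unrestricted adaptive algorithms use hidden Wishart matrices [4] or reductions to block Krylov methods [5, 6]. In particular, [6] bounds the cost of a spectral sum from below by an approximation degree. For fixed $\kappa$ and $\varepsilon$, no bound for unrestricted algorithms can grow with $d$, whereas ours is linear.

The theorems of Löwner and Kraus imply that operator monotone polynomials are affine and operator concave polynomials are at most quadratic [7, Chapter V]. This concerns the formula $v^\top p(A)v$. Our results show that the same two degrees limit general algorithms. Estimates from a few traces of powers are studied in [8, 9]. The query cost of enforcing monotonicity has been studied for functions on grids and cubes [10, 11], but we know of no such study for matrix-vector products.

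Our algorithm builds on the idea of recovering spectral information from a compression by free probability, as in free decompression [12]. We add a shape-preserving variational formula and the compression ratio $\alpha_\kappa$ above which it is consistent. Our lower bound uses standard tools for viscosity subsolutions [13, 14] and a barrier in the style of spectral sparsification [15, 16].

**Organization.** Section 2 defines the model and recalls the tools. Section 3 states the results, and Section 4 proves the main structural theorem. The appendices treat the algorithm and concave estimators.

## 2 Background

Symmetric matrices carry the Frobenius inner product, and $\|\cdot\|$ is the operator norm. For a subspace $W$, let $P_W$ be its orthogonal projection and $E_W$ the compression of $E$ to $W$. For $\kappa>1$, put $\mathcal C_\kappa=\{A: I\preceq A\preceq\kappa I\}$.

### 2.1 Matrix-Vector Estimators

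A real function $F$ on a set of symmetric matrices is a *$k$-query function* if $F(A)$ is determined by $Aq_1,\dots,Aq_k$, where each $q_j$ is an arbitrary function of the earlier answers. A *$k$-query estimator* $\Gamma$ is a random $k$-query function, jointly measurable in the seed and the matrix. It is monotone, or concave, if it is so for every seed. Unless stated otherwise, $1\le k\le d$.

Let $p_n$ attain $e_n(\kappa)$ and let $v$ be a Rademacher vector. For $n\le2$, the estimator $v^\top p_n(A)v$ needs only $Av$. Its variance is at most $2\|p_n(A)\|_F^2$, so on $\mathcal C_\kappa$
$$\mathbf E\,\big|v^\top p_n(A)v-\log\det A\big|\le e_n(\kappa)\,d+O_\kappa(\sqrt d).\tag{1}$$
By Chebyshev's inequality the same bound holds with any constant probability. Since $p_n$ interpolates the logarithm at $n+1$ points, $p_1$ has positive slope and $p_2$ has negative leading coefficient. Thus the estimator is monotone for $n=1$ and concave for $n=2$.

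### 2.2 Subsolutions

An *upper jet* of an upper semicontinuous function $f$ at $A$ is a pair $(G,Q)$, with $Q$ a quadratic form, such that
$$f(A+E)\le f(A)+\langle G,E\rangle+\tfrac12Q(E)+o(\|E\|^2).$$
Let $\mathcal J$ be a closed set of pairs that is preserved when $Q$ is increased. We call $f$ a *$\mathcal J$-subsolution* if all its upper jets lie in $\mathcal J$. We write $f^*$ for the upper semicontinuous envelope. A function is *semiconvex* if it becomes locally convex after adding a quadratic. We use three known facts.

- **(S1)** The envelope of a locally bounded supremum of subsolutions is a subsolution. So is a decreasing limit of subsolutions [13, Theorem 2.6].
- **(S2)** At almost every point, a semiconvex function has a second-order expansion, and its gradient is differentiable relative to the set where the gradient exists. The derivative is the symmetric Hessian of the expansion [17, Theorem 13.51].
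- **(S3)** A semiconvex function whose gradient-Hessian pair lies in $\mathcal J$ almost everywhere is a subsolution [14, Theorem 4.1].

## 3 Shape-preserving Log-determinant Approximation

### 3.1 Lower Bound for Monotone Estimators

Write $\chi(x)=\min(x,x^2)$. The following theorem is proved in Section 4.

**Theorem 1.** *Fix $\eta>0$ and $0<a<b$, and suppose that:*

- *$A$ is a symmetric $d\times d$ matrix with spectrum in $[a,b]$ and mean eigenvalue $m=(1-p)a+pb$, where $p>0$;*
- *$F$ is a monotone $k$-query function on an open set $\Omega$ of positive definite matrices containing $\{B:aI\preceq B\preceq e^\eta bI\}$;*
- *$U$ is a Haar orthogonal matrix.*

*Then*
$$\Pr\big[F(e^\eta UAU^\top)<F(mI)\big]\le\frac{184\,k}{p\,d}\cdot\frac{\chi(\log(b/a))}{\chi(\eta)}.$$

If $F$ is defined on $\mathcal C_\kappa$, the theorem also applies to $B\mapsto-F((1+\kappa)I-B)$. So for $k=o(d)$, spectra in a fixed compact subset of $(1,\kappa)$, and any small fixed $\delta>0$,
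$$F((m-\delta)I)\le F(UAU^\top)\le F((m+\delta)I)$$
with probability $1-o(1)$. For the log-determinant we obtain a bound that is uniform in $\kappa$.

**Theorem 2.** *Let $\Gamma$ be a monotone $k$-query estimator on $\mathcal C_\kappa$ such that*
$$\Pr\big[\,|\Gamma(A)-\log\det A|\le\varepsilon d\,\big]\ge 2/3\qquad\text{for every }A\in\mathcal C_\kappa.$$
*Then*
$$\varepsilon\ \ge\ e_1(\kappa)-601\sqrt{k/d}\,\log\kappa\ \ge\ \Big(1-5000\sqrt{k/(\alpha_\kappa d)}\Big)e_1(\kappa).$$

**Proof.** Put $\ell=\log\kappa$, $\xi=\sqrt{k/d}$ and $h(p)=\log(1-p+p\kappa)-p\ell$. The function $h$ is the gap between the logarithm and its chord, so its maximum is $2e_1(\kappa)$. The maximizer is
$$p^*=\frac1\ell-\frac1{e^\ell-1}\in\Big[\frac1{2+\ell},\frac12\Big].$$
The second inequality of the theorem follows from
$$e_1(\kappa)\ge\tfrac12h(\tfrac12)=\tfrac12\log\cosh\tfrac\ell2\ge\tfrac\ell8\tanh\tfrac\ell2=\tfrac\ell8\sqrt{\alpha_\kappa}.$$

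For the first we may assume $\xi<1/1200$, since $e_1(\kappa)\le\ell/2$. Set $\eta=600\xi\ell$ and choose a multiple $p$ of $1/d$ in $[p^*+\xi,p^*+2\xi]$. Take $1<a<b<\kappa e^{-\eta}$. Let $A$ have $pd$ eigenvalues equal to $b$ and the others equal to $a$.

If $\eta\le1$, then $p\ge1/(2+\ell)$ bounds the probability in Theorem 1 by $552/600^2$. If $\eta>1$, then $p\ge\xi$ bounds it by $184/600$. Both are below $1/3$. Hence for some seed and some $U$, the estimator is accurate at both $mI$ and $e^\eta UAU^\top$, and $\Gamma(mI)\le\Gamma(e^\eta UAU^\top)$. This gives
$$\log m-\varepsilon\le\eta+(1-p)\log a+p\log b+\varepsilon.$$
Letting $a\downarrow1$ and $b\uparrow\kappa e^{-\eta}$ yields $2\varepsilon\ge h(p)-2\eta$. Finally, $h'\ge-\ell$ gives $h(p)\ge2e_1(\kappa)-2\xi\ell$. ∎

We have not optimized the constants. For large $\kappa$ we have $e_1(\kappa)\sim\frac12\log\kappa$, which is the error per dimension of a constant output.

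### 3.2 A Monotone and Concave Algorithm

> **Algorithm 1.** Log-determinant approximation from a shifted compression
>
> **Input:** a positive definite $d\times d$ matrix $A$ and an integer $k<d$.
>
> 1. Draw a Haar $d\times k$ matrix $R$ with orthonormal columns.
> 2. Form $C=R^\top AR$ using $k$ products.
>
> **Output:**
> $$\Gamma(A)=\max_{0<z<\lambda_{\min}(C)}\Big\{\log\det\frac{C-zI}{k/d}+(d-k)\log\frac{z}{1-k/d}\Big\}.$$

**Theorem 3.** *For every $R$, the output of Algorithm 1 is monotone and concave on the positive definite cone, and $\Gamma(tI)=d\log t$. If $\alpha\in(\alpha_\kappa,1)$ is fixed and $k=\lceil\alpha d\rceil$, then*
$$\sup_{A\in\mathcal C_\kappa}\mathbf E\,|\Gamma(A)-\log\det A|=o(d).$$

The proof is in Appendix A. By Theorems 2 and 3, the infimum of the ratios $k/d$ that permit monotone estimation with error $o(d)$ lies between $\alpha_\kappa/5000^2$ and $\alpha_\kappa$, for every $\kappa>1$.

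### 3.3 Application to Concave Estimators

**Theorem 4.** *For every $\kappa>1$ and $M,\gamma>0$ there is $c_0>0$ with the following property. Let $\Gamma$ be a $k$-query estimator with $k\le c_0d$ and $|\Gamma|\le Md$ on $\mathcal C_\kappa$. Suppose that for each seed one of these conditions holds:*

- *(a) $\Gamma$ is a concave $k$-query function on all of $\{A:A\succeq I\}$;*
- *(b) $\Gamma$ is concave on $\mathcal C_\kappa$ and real-analytic on a connected, dense, open subset of its interior.*

*Then*
$$\sup_{A\in\mathcal C_\kappa}\big|\mathbf E\,\Gamma(A)-\log\det A\big|\ge(e_2(\kappa)-\gamma)\,d.$$

The proof is in Appendix B. The constant $e_2(\kappa)$ is optimal by (1), and the linear order of $k$ is optimal by Theorem 3. Condition (a) requires no smoothness. Condition (b) covers estimators, such as polynomial ones, that are intended only for a given spectral interval.

## 4 Proof of Theorem 1

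We first show that a monotone $k$-query function cannot curve downward in directions that preserve a certain $k\times k$ block. We then turn this into a quantitative bound for a smoothed distance function, and integrate the bound over rotations.

### 4.1 Second-order Structure of Monotone Algorithms

Let $\mathcal J_k$ consist of the pairs $(G,Q)$ with $G\succeq0$ for which some $k$-dimensional subspace $W$ satisfies
$$\operatorname{range}G\subseteq W,\qquad Q(E)\ge0\ \text{ whenever }E_W=0.$$
This set is preserved when $Q$ is increased. It is also closed: pass to a subsequence with $W_n\to W$, and approximate any $E$ with $E_W=0$ by $E-P_{W_n}EP_{W_n}$.

**Lemma 5.** *If $F$ is a monotone $k$-query function on an open set, where $0\le k\le d$, then $F^*$ is a $\mathcal J_k$-subsolution.*

**Proof.** We use induction on $k$, in all dimensions at once. For $k=0$ the function is constant and the claim is clear.

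Let the unit vector $q$ be the first query and put $\Pi=I-qq^\top$. A *slice* is a set on which $Aq$ is fixed. It is parametrized by the compression of $A$ to $q^\perp$. On each slice, $F$ is a monotone $(k-1)$-query function of that compression.

*Regularization.* The claim is local, and monotonicity makes $F$ locally bounded. On a small ball, and for a small fixed $\delta>0$, define
$$f_\lambda(A)=\sup_{\|Z\|_F\le\delta}\Big\{F(A+Z)-\frac{\|Z\|_F^2}{2\lambda}\Big\}.$$
For small $\lambda$, only $\|Z\|_F=O(\sqrt\lambda)$ matters. Thus $f_\lambda$ is the usual sup-convolution. It is semiconvex and decreases to $F^*$ as $\lambda\downarrow0$. It is monotone, being a supremum of monotone functions.

On each slice, $f_\lambda$ is a supremum of monotone $(k-1)$-query functions. Since it is continuous, it is also the supremum of their envelopes. By induction and (S1), its restriction to every slice is a $\mathcal J_{k-1}$-subsolution. By (S3) and (S1), it remains to show that the gradient and Hessian of $f_\lambda$ lie in $\mathcal J_k$ almost everywhere.

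*Choice of $W$.* Let $G(A)=\nabla f_\lambda(A)\succeq0$ where this exists, and put
$$z(A)=q-\big(\Pi G(A)\Pi\big)^{+}G(A)q,$$
where $+$ denotes the pseudoinverse. Positive semidefiniteness implies that $\Pi Gq$ lies in the range of $\Pi G\Pi$. Therefore
$$q^\top z(A)=1,\qquad \Pi G(A)z(A)=0.\tag{2}$$
The function $z$ is measurable, so it is approximately continuous almost everywhere. Fix a point $A$ where this and (S2) hold. Write $z=z(A)$, let $\mathcal H$ be the Hessian operator there, and put $Q(E)=\langle E,\mathcal HE\rangle$.

The slice through $A$ supplies a $(k-1)$-dimensional subspace $W'\subseteq q^\perp$. Set $W=W'\oplus\mathbb Rq$. Every $h\perp W$ has $h^\top G(A)h=0$, and hence $G(A)h=0$. Thus $\operatorname{range}G(A)\subseteq W$.

*Directions that leave the slice.* Let $h\perp W$. By (2) and $G(A)h=0$,
$$h^\top\big(G(A')-G(A)\big)z(A')=0$$
at every point $A'$ of differentiability. Divide by $\|A'-A\|_F$ and let $A'\to A$ within a set of density one on which $z(A')\to z$. Such a set approaches $A$ from every direction. Hence $h^\top(\mathcal HE)z=0$ for all $E$. Since $\mathcal H$ is symmetric,
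$$\mathcal H(hz^\top+zh^\top)=0\qquad\text{for all }h\perp W.\tag{3}$$

Now let $E_W=0$. Then $h=Eq$ is orthogonal to $W$, and $E'=E-hz^\top-zh^\top$ satisfies $E'q=0$ and $E'_W=0$. So $E'$ is tangent to the slice, and $Q(E')\ge0$ by the choice of $W'$. By (3), $Q(E)=Q(E')\ge0$. ∎

### 4.2 A Smoothed Distance to a Superlevel Set

We now adopt the hypotheses of Theorem 1 and put
$$\sigma=\eta/2,\qquad r=\min(\eta,1)/4.$$
Let $S$ be the closure in $\Omega$ of $\{B:F(B)\ge F(mI)\}$. It is upward closed in $\Omega$. Its indicator $\mathbf 1_S$ is the envelope of a monotone $k$-query function, so Lemma 5 applies to it.

Let $g(x)$ equal $0$ for $x\le0$, $x^3/(1-x)$ for $0\le x<1$, and $+\infty$ for $x\ge1$. Define
$$\rho(y)=\frac rk\,g\Big(\frac{1-y}r\Big),\qquad \Psi(A,B)=\operatorname{tr}\rho\big(B^{-1/2}AB^{-1/2}\big).$$
The penalty $\Psi$ is invariant under simultaneous congruence. It vanishes when $A\succeq B$, and it is finite exactly when $A\succ(1-r)B$. Where finite it is $C^2$, because $\rho$ is [18].

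In this subsection $A$ ranges over a neighborhood of $\{aI\preceq A\preceq bI\}$, small enough that $A\preceq B\preceq e^\eta A$ implies $B\in\Omega$. Set
$$\varphi(A)=\min\Big\{\sigma,\ \inf_{B\in S,\ s\ge0}\big[s+\Psi(e^sA,B)\big]\Big\}.$$
For a function $f$ that is twice differentiable at $A$, let $\Delta_+f(A)$ be the sum of the positive eigenvalues of the quadratic form
$$E\mapsto D^2f(A)\big[A^{1/2}EA^{1/2}\big].$$
This quantity is unchanged by a congruence change of variable.

**Lemma 6.** *The function $-\varphi$ is semiconvex, $\varphi\ge0$, and $\varphi(mI)=0$. If $\varphi(A)<\sigma$, then $F(e^\eta A)\ge F(mI)$. Moreover, almost everywhere,*
$$\Delta_+\varphi\le23k/r.$$

**Proof.** Nonnegativity is clear, and $(B,s)=(mI,0)$ gives $\varphi(mI)=0$.

A pair $(B,s)$ of cost less than $\sigma$ satisfies $B\prec e^\sigma A/(1-r)\preceq e^\eta A$. Approximating $B$ from the superlevel set gives $F(e^\eta A)\ge F(mI)$.

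For such a pair, diagonalize $B$ and $e^sA$ simultaneously by congruence, and replace $B$ by their entrywise maximum. The new matrix lies in $S$ and has the same cost. We may therefore impose $e^sA\preceq B\preceq e^\eta A$. By compactness, the infimum is attained whenever $\varphi(A)<\sigma$.

Freezing a minimizer gives a $C^2$ majorant of $\varphi$ that touches it at $A$. The bound $\Psi\le\sigma$ keeps the arguments of $\rho$ away from its pole. So these majorants have locally uniform $C^2$ bounds on balls of locally uniform radius. Where $\varphi=\sigma$, the constant $\sigma$ is such a majorant. It follows that $-\varphi$ is semiconvex.

Fix a point $A$ where $\varphi$ has a second-order expansion. If $\varphi(A)=\sigma$, the Hessian is nonpositive. Otherwise take a minimizer $(B,s)$ as above. Congruence preserves monotonicity and query complexity, so we may assume $B=I$. Then $\hat A=e^sA$ satisfies $(1-r)I\prec\hat A\preceq I$. Put
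$$\hat\varphi(A')=\varphi(e^{-s}A')-s,\qquad H(A',B')=\Psi(A',B')-\hat\varphi(A').$$

*Step 1: applying Lemma 5.* We have $H\ge0$ when $B'\in S$, and $H(\hat A,I)=0$. At $(\hat A,I)$, therefore, $\nabla_{A'}H=0$ and $D^2H[E,0]\ge0$. Here $D^2H[E,E']$ denotes the quadratic form in the joint direction $(E,E')$. Also $\nabla_{B'}H=-\hat A\rho'(\hat A)$, which has the same range as $I-\hat A$.

Fix $\delta>0$. Let $TE'$ be the unique minimizer over $E$ of $D^2H[E,E']+\delta\|E\|_F^2$. The map $T$ is linear. The function $B'\mapsto H(\hat A+T(B'-I),B')$ has a local minimum on $S$ at $I$. Its gradient $-\hat A\rho'(\hat A)$ and its Hessian $E'\mapsto D^2H[TE',E']$ thus form an upper jet of $\mathbf 1_S$ at $I$.

Lemma 5 gives a $k$-dimensional $W\supseteq\operatorname{range}(I-\hat A)$ such that this Hessian is nonnegative when $E'_W=0$. By the definition of $T$,
$$D^2\hat\varphi[E]\le D^2\Psi[E,E']+\delta\|E\|_F^2\qquad\text{for all }E\text{ and all }E'\text{ with }E'_W=0.\tag{4}$$

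*Step 2: choosing $E'$.* In the decomposition $W\oplus W^\perp$ we have $\hat A=\hat A_W\oplus I$. Write the blocks of $E$ as $E_W,E_{12},E_{22}$, and define
$$C_t=\begin{pmatrix}I&t\hat A_W^{-1}E_{12}\\0&I\end{pmatrix},\qquad
\begin{aligned}A(t)&=C_t^\top\big[(\hat A_W+tE_W)\oplus(I+tE_{22})\big]C_t,\\ B(t)&=C_t^\top\big[I\oplus(I+tE_{22})\big]C_t.\end{aligned}$$
Then $\dot A(0)=E$, and $E'=\dot B(0)$ has $E'_W=0$. By congruence invariance,
$$\Psi(A(t),B(t))=\operatorname{tr}\rho(\hat A_W+tE_W).$$
Both accelerations have zero $W$-block, while both partial gradients of $\Psi$ at $(\hat A,I)$ are supported on that block. So the accelerations contribute nothing to the second derivative in $t$.

In an eigenbasis of $\hat A_W$, with eigenvalues $y_1,\dots,y_k$, inequality (4) and the Hessian formula for trace functions [18] give
$$D^2\hat\varphi[E]\le\sum_{i,j\le k}\beta_{ij}E_{ij}^2+\delta\|E\|_F^2,\qquad \beta_{ij}=\frac{\rho'(y_i)-\rho'(y_j)}{y_i-y_j}.\tag{5}$$
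When $y_i=y_j$, the quotient means $\rho''(y_i)$.

*Step 3: bounding the trace.* Put $x_i=(1-y_i)/r\in[0,1)$ and $w_i=1/(1-x_i)$. Then $g'(x_i)=w_i^2-1-2x_i$, so
$$0\le\beta_{ij}\le\frac{w_iw_j(w_i+w_j)}{kr}.$$
Increasing $s$ cannot lower the cost, so $\sum_iy_ig'(x_i)\le k$. Since $y_i\ge1/2$, this gives $\sum_iw_i^2\le5k$, and hence $\sum_iw_i\le\sqrt5\,k$. Consequently
$$\sum_{i,j}\beta_{ij}\le10\sqrt5\,k/r\le23k/r.$$
As $\hat A\preceq I$, inequality (5) yields $\Delta_+\varphi(A)=\Delta_+\hat\varphi(\hat A)\le23k/r+\delta d^2$. Let $\delta\to0$. ∎

### 4.3 Averaging over Rotations

Let $A$ again be the matrix of Theorem 1. We may assume $A=mI+X$ with $X=\operatorname{diag}(x_1,\dots,x_d)$ traceless. Put $Y=UXU^\top$, and let $u_i$ be the columns of $U$. For $t\in[0,1]$, the spectrum of $mI+tY$ lies between
$$a_t=m-t(m-a)\qquad\text{and}\qquad b_t=m+t(b-m).$$

Rotating the pair $(u_i,u_j)$ preserves Haar measure. Under this rotation, $Y$ has velocity and acceleration
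$$Y'_{ij}=(x_j-x_i)(u_iu_j^\top+u_ju_i^\top),\qquad Y''_{ij}=2(x_j-x_i)(u_iu_i^\top-u_ju_j^\top).$$
Since $X$ is traceless, $\sum_{i<j}Y''_{ij}=-2dY$. For a smooth $f$, the second derivative of $\mathbf Ef(mI+tY)$ along each rotation is zero. Summing these identities gives
$$\frac{\partial}{\partial t}\,\mathbf Ef(mI+tY)=\frac t{2d}\,\mathbf E\sum_{i<j}D^2f(mI+tY)[Y'_{ij}].$$
After congruence by $(mI+tY)^{-1/2}$, the matrices $Y'_{ij}$ remain orthogonal and have squared Frobenius norm at most $2(b-a)^2/(a_tb_t)$. Hence $\Delta_+f\le K$ implies
$$\begin{aligned}\mathbf Ef(UAU^\top)-f(mI)&\le\frac Kd\int_0^1\frac{t(b-a)^2}{a_tb_t}\,dt\\&\le\frac Kd\Big(1-\frac ab\Big)\frac{\log(m/a)}p\ \le\ \frac{K\,\chi(\log(b/a))}{p\,d}.\end{aligned}\tag{6}$$
The middle step uses $t(b-a)/b_t=1-a_t/b_t\le1-a/b$.

Apply (6) to mollifications of $\varphi$. The singular part of the distributional Hessian of $\varphi$ is nonpositive. The sum of the positive eigenvalues is convex and increasing in a quadratic form, and composing the form with a linear map $L$ multiplies this sum by at most $\|L\|^2$. So by Lemma 6 the mollifications satisfy $\Delta_+f\le(1+o(1))\,23k/r$. In the limit,
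$$\mathbf E\,\varphi(UAU^\top)\le\frac{23\,k\,\chi(\log(b/a))}{r\,p\,d}.$$
By Lemma 6, the event in Theorem 1 forces $\varphi(UAU^\top)=\sigma$. Markov's inequality and $r\sigma=\chi(\eta)/8$ finish the proof. ∎

## 5 Conclusion

The estimator $v^\top p_n(A)v$ lies within $e_n(\kappa)d$ of the monotone and concave function $v^\top\log(A)v$, so approximate shape preservation is cheap. Exact monotonicity changes the number of products from a constant to $\Theta(\alpha_\kappa d)$.

Our lower bounds concern black-box access and shape preservation on the whole class $\mathcal C_\kappa$. They do not cover estimators tailored to a sparsity pattern or a parametric family. We leave open whether $\alpha_\kappa$ is the exact threshold, and whether boundedness and analyticity can be removed from Theorem 4.

## Appendix A: Proof of Theorem 3

The objective in Algorithm 1 is jointly concave in $(A,z)$ on a convex domain. Both the objective and the allowed interval for $z$ increase with $A$. Thus $\Gamma$ is concave and monotone. For $A=tI$ the maximizer is $z=(1-k/d)t$, which gives $d\log t$. In particular, $0\le\Gamma\le d\log\kappa$ on $\mathcal C_\kappa$.

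*Reduction to finite spectra.* Take any sequence of inputs with $d\to\infty$. Round the eigenvalues down to a finite grid of mesh $\delta$ containing $1$ and $\kappa$, and pass to a subsequence on which their proportions converge. Move to $1$ the eigenvalues of vanishing proportion, together with a further $\delta$-fraction. Do the same upward, using $\kappa$. This traps each input between two matrices whose log-determinants differ by $O_\kappa(\delta d)$.

By monotonicity and bounded convergence, it suffices to prove $\Gamma/d\to\int\log x\,d\mu$ almost surely in the following case: the spectral distributions converge to a finitely supported law $\mu$ on $[1,\kappa]$, and all eigenvalues lie in its support.

By strong asymptotic freeness for Haar orthogonal matrices [19], almost surely the spectral distribution of $C$ converges to the free compression $\nu$ of $\mu$, and $\lambda_{\min}(C)\to\min\operatorname{supp}\nu$. The $n$-th free cumulant of $\nu$ is $\alpha^{n-1}$ times that of $\mu$ [20]. In terms of $G_\mu(w)=\int(w-x)^{-1}d\mu(x)$, this says that for large $|w|$,
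$$\alpha G_\nu(z(w))=G_\mu(w),\qquad z(w)=w-\frac{1-\alpha}{G_\mu(w)}.\tag{7}$$

*Continuation to $w=0$.* For $w\le0$, the values of $(x-w)^{-1}$ on $[1,\kappa]$ differ by a factor of at most $\kappa$. The Kantorovich inequality gives
$$\frac{\int(x-w)^{-2}d\mu}{\big(\int(x-w)^{-1}d\mu\big)^2}\le\frac{(1+\kappa)^2}{4\kappa}=\frac1{1-\alpha_\kappa}.$$
Hence $z'(w)\ge1-\frac{1-\alpha}{1-\alpha_\kappa}>0$. So $z(\cdot)$ has an analytic inverse near $(-\infty,z_0]$, where $z_0=z(0)>0$.

By (7) and the identity theorem, $G_\nu$ extends from the upper half-plane across a real neighborhood of this half-line, with real values. Stieltjes inversion gives $z_0<\min\operatorname{supp}\nu$, and (7) holds for all $w\le0$.

*The maximum.* Near $z_0$, the objective divided by $d$ converges uniformly to the strictly concave function
$$L(z)=\alpha\int\log\frac{x-z}\alpha\,d\nu+(1-\alpha)\log\frac z{1-\alpha}.$$
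By (7), $L'(z_0)=0$. Concavity then gives $\Gamma/d\to L(z_0)$. To evaluate the limit, put
$$D(w)=\alpha\int\log\frac{x-z(w)}\alpha\,d\nu+(1-\alpha)\log\frac{z(w)-w}{1-\alpha}-\int\log(x-w)\,d\mu.$$
Equation (7) gives $D'=G_\mu z'-G_\mu(z'-1)-G_\mu=0$. As $w\to-\infty$ we have $z(w)\sim\alpha w$, so $D(w)\to0$. Therefore $D(0)=0$, that is, $L(z_0)=\int\log x\,d\mu$. ∎

## Appendix B: Proof of Theorem 4

Fix a seed and let $f=\Gamma/(Md)$. We first show that concavity forces monotonicity outside a fixed subspace.

**Lemma 7.** *There is a $k$-dimensional subspace $V$ such that $f(A+D)\ge f(A)$ whenever $D\succeq0$, $DV=0$, and both matrices are interior to $\mathcal C_\kappa$.*

**Proof.** In case (a), let $V$ contain the queries made on input $2I$. Then $f(2I+tD)=f(2I)$ for all $t\ge0$. For small $\theta>0$, concavity gives
$$f(A+D)\ge\theta f(2I+D/\theta)+(1-\theta)f\Big(\frac{A-2\theta I}{1-\theta}\Big).$$
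The right side tends to $f(A)$ as $\theta\to0$.

For case (b), we claim that an analytic concave $k$-query function on an open convex set is constant in all directions $D$ with $DV=0$, for some $V$ of dimension $k$. We use induction, the case $k=0$ being clear.

Let $q$ be the first query. On a small product of balls, use the coordinates $y=Aq$ and $B=A_{q^\perp}$. Let $\mathcal S_y$ be the span of $\nabla_Bf(y,B)$ over all $B$. Near a point $y_0$ where its dimension is maximal, $\mathcal S_y$ has a smooth basis of the form $\nabla_Bf(y,B_i)$.

If $E\perp\mathcal S_y$, the second derivative of $f$ in direction $E$ vanishes on that slice. The full Hessian is semidefinite, so $E$ lies in its kernel. The $y$-derivatives of the basis therefore stay in $\mathcal S_y$, and $\mathcal S_y$ is constant near $y_0$. Apply the induction hypothesis at $y_0$ and adjoin $q$ to the resulting subspace. The required directional derivatives vanish on an open set, and hence everywhere by analyticity.

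Apply the claim to a ball in the set from (b). Analytic continuation extends the vanishing of these derivatives to that whole set. On the interior of $\mathcal C_\kappa$, the concave function $f$ is the infimum of its tangent planes over this dense set. So it is constant in the same directions. ∎

**Two spectra.** Choose $\tau>0$ so that the best quadratic approximation error $e'$ on $[1+\tau,\kappa-\tau]$ is at least $e_2(\kappa)-\gamma/2$. The error equioscillates at four points. The divided difference at those points has alternating coefficients and annihilates quadratics. Its normalized positive and negative parts are two-point probability laws $\mu,\nu$ with a common mean $m$ and variance $s^2>0$, and
$$\Big|\int\log x\,d\mu-\int\log x\,d\nu\Big|=2e'.$$
Let $A_\mu,A_\nu$ have these spectra, with multiplicities rounded. Put $\xi=\sqrt{k/d}$, which we may assume small. Implied constants below depend only on $\kappa$ and $\tau$.

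Take $V$ to be the span of the first $k$ coordinates. Let $\bar f$ be the average of $f$ over conjugation by $O(k)\times O(d-k)$. Both functions are concave and bounded by $1$ in absolute value. Hence they are $O(1)$-Lipschitz in operator norm on matrices with spectrum in $[1+\tau/4,\kappa-\tau/4]$.

**Lemma 8.** *Let $K\subseteq V^\perp$ have dimension at least $d/2$. Let $X$ be a traceless symmetric matrix on $K$ with two eigenvalues $x_\pm$, each of multiplicity $\Omega(d)$. Suppose that both matrices $A_0+x_\pm P_K$ have spectrum in $[1+\tau/2,\kappa-\tau/2]$. If $Y$ is a Haar rotation of $X$ within $K$, then*
$$\bar f(A_0)-O(\xi)\le\mathbf E\,\bar f(A_0+Y)\le\bar f(A_0).$$

**Proof.** The upper bound is Jensen's inequality. For the lower bound, fix $R\in O(k)\times O(d-k)$. By Lemma 7,
$$B\mapsto f\big(R(A_0+B-\kappa P_K)R^\top\big)$$
is a monotone $k$-query function of matrices on $K$. Theorem 1 applies to it and to $\kappa P_K+X$ for every $\eta$ below a constant. By the Lipschitz bound, replacing $A_0$ with $A_0+Y$ lowers the value by at most $O(\eta)$, except with probability $O(\xi^2/\eta^2)$. The loss never exceeds $2$. Integrate this tail bound and average over $R$. ∎

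Define
$$J(c)=\begin{pmatrix}mI_k&sI_k\\ sI_k&cI_k\end{pmatrix}\oplus mI_{d-2k},\qquad\psi(c)=\bar f(J(c)).$$
If $\mu$ is supported on $x<x'$, put $c_\mu=x+x'-m$, and define $c_\nu$ likewise. Since $s^2=(m-x)(x'-m)$, the first summand of $J(c_\mu)$ has eigenvalues $x,x'$. By convexity, $J(c)$ has spectrum in $[1+\tau,\kappa-\tau]$ for all $c$ between $c_\mu$ and $c_\nu$.

We use the standard fact that a Haar $k\times k$ compression of a bounded symmetric matrix of dimension $\Theta(d)$ is within $O(\xi)$, in expected operator norm, of its mean eigenvalue times $I_k$. This follows from concentration on the sphere and a net argument.

**Step 1: reduction to $\psi$.** Let $C$ be the leading $k\times k$ block of $A=UA_\mu U^\top$. Take the polar decomposition of the off-diagonal block, which almost surely has rank $k$. The identity $(A-xI)(x'I-A)=0$ then shows that $A$ is conjugate under $O(k)\times O(d-k)$ to
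$$\begin{pmatrix}C&T\\T&(x+x')I-C\end{pmatrix}\oplus A'',\qquad T=\big((C-xI)(x'I-C)\big)^{1/2}.$$
Here $A''$ has eigenvalues $x,x'$, with each multiplicity reduced by $k$.

By the invariance of $\bar f$ and Lemma 8, replacing $A''$ with its mean $(m+O(\xi^2))I$ changes $\bar f$ by $O(\xi)$. Also $\mathbf E\|C-mI\|$ and $\mathbf E\|T-sI\|$ are $O(\xi)$. Therefore
$$\mathbf Ef(UA_\mu U^\top)=\mathbf E\bar f(UA_\mu U^\top)=\psi(c_\mu)+O(\xi),\tag{8}$$
and similarly for $\nu$.

**Step 2: $\psi$ is nearly constant.** Let $V_2,V_3$ be the second and third blocks of $k$ coordinates. Choose an even-dimensional $K$ with $V_2\subseteq K\subseteq V^\perp$ and $\dim K\ge d-k-1$. Apply Lemma 8 with $A_0=J(c)$ and $x_\pm=\pm\tau/2$.

Split $Y$ into blocks according to $V_2$ and its complement in $K$. Negating both diagonal blocks preserves the law of $Y$. By concavity, deleting those blocks cannot decrease $\mathbf E\bar f(J(c)+Y)$.

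The remaining block has absolute value $(\tau^2I/4-(Y_{V_2})^2)^{1/2}$, which is within $O(\xi)$ of $(\tau/2)I$ in expected norm. A rotation of the last $d-2k$ coordinates fixes $J(c)$ and turns the polar factor of this block into the coordinate map from $V_2$ to $V_3$. Hence
$$\bar f\left(\begin{pmatrix}m&s&0\\s&c&\tau/2\\0&\tau/2&m\end{pmatrix}\otimes I_k\ \oplus\ mI\right)\ge\psi(c)-O(\xi).$$

Rotate $V_2$ toward $V_3$ by a small angle $\theta$ of either sign. Then average the matrix over conjugation by $O(d-2k)$ on the last coordinates. The rotation preserves $\bar f$, and the averaging cannot decrease it. The resulting matrix is within $O(\theta^2+\xi^2)$ of $J(c+\tau\theta)$. Thus
$$\psi(c+\tau\theta)\ge\psi(c)-O(\xi+\theta^2).$$
Moving between $c_\mu$ and $c_\nu$ in $\lceil\xi^{-1/2}\rceil$ equal steps, in each direction, gives $|\psi(c_\mu)-\psi(c_\nu)|=O(\sqrt\xi)$.

**Step 3: the bias.** Combine this with (8) and average over the seed. The expected outputs on $UA_\mu U^\top$ and $UA_\nu U^\top$ differ by $O(Md\sqrt\xi)$. The true log-determinants differ by at least $2e'd-O(1)$. So some input has bias at least
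$$\big(e'-O(M\sqrt\xi+1/d)\big)\,d.$$
Since $1/d\le\xi^2\le c_0$, a small enough $c_0$ proves the theorem. ∎
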